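# CYCLE SLIPS AND THE MINIMAX ACCURACY OF THE STRUCTURAL AVERAGE

Claude

*Autonomous unpublished manuscript*

If the curves of a sample are time transformations of one shape, their structural average can be recovered from noiseless data without landmarks. We ask how stable this recovery is. The obstacle is a cycle slip, in which each peak of one curve is matched with the next peak of another. For curves with $K$ monotone pieces, the best sup-norm Lipschitz constant valid for all sample sizes is $2\lfloor K/2\rfloor+1$.

We then consider $m\ge2$ curves of equal amplitude and Hölder smoothness $s\ge1$, each observed at $n$ equidistant points with Gaussian errors. For arbitrary or slope-bounded warping functions, the minimax sup-norm rate is $n^{-s^2/((s+1)(2s+1))}$ up to a power of $\log mn$, even with $\exp(n^{o(1)})$ curves. For fixed $m$, $s\le2$ and warping functions with $\beta$-Hölder derivative, $1/2\le\beta\le1$, it is $n^{-s^2/(2s^2+2s+1-\beta)+o(1)}$. For fixed $m$ and warping functions with bounded second or higher derivatives, it is $n^{-s/(2s+2)+o(1)}$ for every $s\ge1$. Each of these rates is slower than the rate for a single curve.

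*AMS subject classifications.* Primary 62G08; secondary 62C20, 62R10.

*Key words and phrases.* Curves, cycle slips, minimax rates, structural average, truncated variation, warping functions.

**1. Introduction.** Growth velocities, evoked potentials and speech signals are recorded as one noisy curve per subject. We write such data as

$$(1)\qquad y_{ij}=f_i(j/n)+\varepsilon_{ij},\qquad j=1,\dots,n;\quad i=1,\dots,m,$$

with $m\ge2$ and independent standard normal errors. Subjects pass through the same events at different times, so the curves are aligned before they are averaged. The result, drawn on the average time scale, is the structural average of Kneip and Gasser (1992).

Wang and Gasser (1999) computed this average by dynamic time warping, so that no features have to be identified. In their Section 3.3 they observe that the shape is recovered in the nonlinear shift model, where the time transformations are only required to be increasing. Their asymptotic theorem is local and assumes an invertible gradient matrix. This suggests a question. When nothing is assumed about the features of the curves, is the structural average as well determined as the curves themselves?

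It is not. Take a long oscillation whose amplitude rises and falls slowly, and delay one curve by a full period. The curve hardly changes. In a sample of two, however, the structural average is delayed by half a period, and its peaks become troughs. Such cycle slips are well known in time delay estimation [Weiss and Weinstein (1983)]. Here the waveform is unknown and may be warped, and this changes the rate of convergence.

The closest results known to us are the following. Bigot and Gendre (2013) treat periodic curves and rigid shifts, with $m$ a small power of $n$. They obtain the squared $L^2$ risk $n^{-1}+(mn)^{-2s/(2s+1)}$ modulo shifts, assuming that the first Fourier coefficient is bounded away from zero. Dupuy, Loubes and Maza (2011) develop asymptotics for noiseless monotone curves and reduce piecewise monotone curves to this case. Chakraborty and Panaretos (2021) prove identifiability in the nonlinear shift model. They register by the local variation $\int_0^t|f_i'|$, after smoothing if there is noise, and derive convergence rates. We have not found in the literature a minimax rate for nonparametric warping without conditions on the shape.

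We give a sharp stability inequality and determine the minimax exponent for the classes of warping functions listed in the abstract. The exponent depends on the smoothness of the warping functions, although the smoothness of the curves is held fixed. Some intermediate classes remain open (Remark 4.2).

Section 2 treats noiseless curves. Section 3 defines two estimators. Section 4 states the minimax rates and proves the upper and lower bounds.

**2. Stability of the structural average.** A *sample* consists of a function $\psi\in C[0,1]$ and increasing homeomorphisms $g_1,\dots,g_m$ of $[0,1]$. Its curves and its structural average are

$$(2)\qquad f_i=\psi\circ g_i^{-1},\qquad \mu=\psi\circ\bar g^{-1},\qquad \bar g=\frac1m\sum_{i=1}^m g_i .$$

Replacing $(\psi,g_i)$ by $(\mu,g_i\circ\bar g^{-1})$ changes neither the curves nor $\mu$.

We write $\|\cdot\|$ for the sup-norm and $\operatorname{osc}_If=\max_If-\min_If$. For $s\ge1$, $\mathcal H$ is the ball of radius $L$ in the Hölder space $C^s[0,1]$. For integer $s$ this means that $f^{(s-1)}$ is Lipschitz. Taylor's formula and Markov's inequality for polynomials give, for $f\in\mathcal H$ and every interval $W$,

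$$(3)\qquad \sup_W|f'|\le C\big(|W|^{-1}\operatorname{osc}_Wf+|W|^{s-1}\big).$$

THEOREM 2.1. *Let two samples of size $m$ satisfy $\max_i\|f_i-\tilde f_i\|\le\epsilon$, and put $D=\|\mu-\tilde\mu\|$.*

(i) *If $f_1$ has at most $K$ monotone pieces, then $D\le(2\lfloor K/2\rfloor+1)\epsilon$.*

(ii) *If $f_1$ has finite total variation $V$, then $D^2\le\epsilon^2+2\epsilon V$.*

(iii) *If $f_1\in\mathcal H$, then $D\le C(\epsilon+\epsilon^{s/(s+1)})$, where $C$ depends only on $s$ and $L$.*

*For $m=2$ and every $K$, equality can hold in* (i) *and* (ii).

PROOF. Normalize both samples to have the identity as average warping function. Then $h_i=g_i^{-1}\circ\tilde g_i$ satisfies $\|\mu\circ h_i-\tilde\mu\|\le\epsilon$. We may assume that $D>\epsilon$ and, changing signs if necessary, that $\mu(t)=\tilde\mu(t)+D$ at some $t$.

Since $\sum g_i(t)=\sum\tilde g_i(t)$, there are $i,j$ with $h_i(t)\le t\le h_j(t)$. Both inequalities are strict because $D>\epsilon$. The map $\sigma=h_j\circ h_i^{-1}$ satisfies $\|\mu\circ\sigma-\mu\|\le2\epsilon$. For $k\in\mathbb Z$ put $x_k=\sigma^k(h_i(t))$ and $t_k=\sigma^k(t)$. Then $x_k<t_k<x_{k+1}$, and

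$$\mu(t_k)\ge\mu(t)-2\epsilon|k|,\qquad \mu(x_k)\le\mu(t)-D+\epsilon+2\epsilon\operatorname{dist}(k,\{0,1\}).$$

So on each side of $t$, the function $\mu$ has consecutive increments of alternating sign and of sizes at least $D-\epsilon,\ D-3\epsilon,\ D-5\epsilon,\dots$, as long as these numbers are positive. The same holds for its reparametrization $f_1$. Uniform continuity excludes $\epsilon=0$.

Let $p$ satisfy $(2p-1)\epsilon<D\le(2p+1)\epsilon$. There are $2p$ alternating increments, so $2p\le K$. This proves (i). Adding their sizes gives $V\ge2(pD-p^2\epsilon)$. Hence $D^2-2\epsilon V\le(D-2p\epsilon)^2\le\epsilon^2$, which is (ii).

For (iii), let $D\ge4\epsilon$. At least $D/(4\epsilon)$ consecutive increments have size at least $D/2$. On an interval of length $cD^{1/s}$, the function $f_1$ is within $D/8$ of a polynomial of degree less than $s$. Such an interval therefore contains at most $s$ of these increments. Thus $D/\epsilon\le C(1+D^{-1/s})$, and (iii) follows.

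For equality, let $p=\lfloor K/2\rfloor$ and work on a long interval centered at $0$. For integers $|l|\le p$, set $\psi(l)=(2p-|l|)\epsilon$ if $l$ is even and $\psi(l)=(|l|-1)\epsilon$ if $l$ is odd. Interpolate linearly and continue by constants. The curves $f_{1,2}=\psi(\cdot\pm1)$ have structural average $\psi$ and differ by at most $2\epsilon$. Take $\tilde f_1=\tilde f_2=\max(f_1,f_2)-\epsilon$, with no warping. Then $\mu(0)-\tilde\mu(0)=(2p+1)\epsilon$ and $V=2p(p+1)\epsilon$. $\square$

REMARK 2.1. The case $\epsilon=0$ of the proof shows that $\mu$ is determined by the curves, even if they have flat parts or infinitely many extrema.

**3. Estimating the structural average.**

3.1. *Formalization of the problem.* We use the following conditions, with a fixed $\Delta>1$.

ASSUMPTION 1. The curves in (1) have the form (2) and belong to $\mathcal H$.

ASSUMPTION 2($\beta$). All difference quotients of the $g_i$ lie in $[\Delta^{-1},\Delta]$. If $\beta>0$, then in addition $\|g_i'-1\|_{C^\beta}\le\Delta$.

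Assumption 2(0) is the kind of slope restriction that Wang and Gasser (1999) impose through their penalty. Put $\ell=\log mn$. For $\ell\le n$, local polynomial smoothing gives continuous pilot estimators with

$$(4)\qquad \max_i\|\hat f_i-f_i\|\le\epsilon_n:=C(\ell/n)^{s/(2s+1)}$$

with probability at least $1-1/n$ [Tsybakov (2009), Section 1.6]. All estimators of $\mu$ are truncated to $[-L,L]$.

3.2. *Arbitrary warping functions.* Let $\hat g_1$ be the identity. For $i>1$, let $\hat g_i$ minimize $\|\hat f_i\circ g-\hat f_1\|$ over increasing homeomorphisms $g$, to within $1/n$. This is dynamic time warping with a maximum in place of an integral. For polygonal curves it takes polynomial time [Alt and Godau (1995)]. The estimator is the structural average of the sample $(\hat f_1;\hat g_1,\dots,\hat g_m)$.

3.3. *Smooth warping functions.* Our starting point is the truncated variation $\sup\sum_j(\operatorname{osc}_{I_j}f-A)$, taken over families of nonoverlapping intervals [see Łochowski and Miłoś (2013)]. It is invariant under warping. Its plug-in estimator is not, because the bias at each extremum depends on the local speed of the subject. We remove this dependence in two steps: each extremum selects its own bandwidth, and noise is added so that the total noise looks alike at all relevant scales.

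Fix $m$, $\beta\in[1/2,1]$ and a small $\delta>0$. Put

$$\theta=\frac{s^2}{2s^2+2s+1-\beta},\qquad w=n^{-\theta/s},\qquad u=w^{1+(1-\beta)/s},\qquad \Lambda=n^\delta,\qquad\lambda=\log^2n,$$

$$a=\Lambda u^s,\qquad A=\Lambda^{1+1/s}w^s,\qquad \nu^2=\Lambda/(nu).$$

These choices give

$$(5)\qquad nuw^{2s+1}=1,\qquad \lambda^2aw^{\beta-1}=o(A),\qquad \nu^2\le a^2/\Lambda,\qquad \epsilon_n=o(a).$$

The last two relations use $\beta\ge1/2$.

*The functional.* Fix an integer $N\ge3/\delta$. Let $\kappa_0$ and $\omega$ be the probability densities proportional to $(1-y^2)_+^N$ and $(1-y^2)_+^{N+1}$. Put $\kappa_1=\omega'$ and $\kappa_2=(y\omega)'$. For a window $J=[x-v,x+v]$ and a generalized function $F$, define

$$F_l(J)=\int F(x+vy)\kappa_l(y)\,dy\quad(l=0,1,2),\qquad d_F(J)=|F_1(J)|+|F_2(J)|.$$

Given a pilot $\hat f$ and an interval $I$, let

$$S^\pm(I)=\max\Big\{\max_I(\pm\hat f),\ \sup_{J\subset I,\ |J|\ge u}\big[\pm F_0(J)+\lambda\min(d_F(J),a)\big]\Big\}.$$

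The expression in brackets is the *score* of $J$. It rewards a window for being wide enough to see the curve vary. Finally, set

$$(6)\qquad \Phi(F;I)=\sup\sum_{j=1}^k\big(S^+(I_j)+S^-(I_j)-A\big).$$

The supremum is over families of $0\le k\le1/w$ nonoverlapping closed intervals in $I$. It is attained, by upper semicontinuity.

*The added noise.* Let $\mathcal W$ be white noise on the upper half-plane with intensity $dy\,dv/v^2$. Define the generalized process

$$(7)\qquad G(x)=\iint_{v\le1}\omega\big((x-y)/v\big)\,\mathcal W(dy,dv).$$

This is a standard construction of a logarithmically correlated field [cf. Bacry and Muzy (2003)]. It is stationary, with spectral density $p(\xi)=\int_0^1\hat\omega(v\xi)^2dv\asymp(1+|\xi|)^{-1}$, where unit white noise has density $1$.

Adding and subtracting independent standard normal variables splits (1) into two independent data sets with error variance $2$. The first gives the pilots. From the second we obtain, by inserting Brownian bridges as in Brown and Low (1996),

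$$Y_i=\bar f_i+(2/n)^{1/2}\dot B_i .$$

Here $\dot B_i$ is white noise and $\bar f_i$ is a step function within $L/n$ of $f_i$. Let $H$ be an independent centered stationary Gaussian process with spectral density $(\nu^2p-2/n)_+$. The total noise $Z=(2/n)^{1/2}\dot B_i+H$ then has spectral density $\max(\nu^2p,2/n)$. Holding the pilot fixed, define

$$\phi_f(I)=\mathbb E_Z\,\Phi(f+Z;I),\qquad T_i(I)=\mathbb E_H\,\Phi(Y_i+H;I).$$

The pilot $\hat f_i$ is used for every quantity with index $i$.

*The estimator.* Choose a sample satisfying Assumptions 1 and 2($\beta$) whose curves obey

$$(8)\qquad \|\tilde f_i-\hat f_i\|<a,\qquad |\phi_{\tilde f_i}(I)-T_i(I)|<A$$

for all $i$ and all $I$ with endpoints in $\{0,1/n,\dots,1\}$. Report its structural average, or zero if there is no such sample. Searching a countable dense set makes the choice measurable. We do not claim that this search is practical.

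**4. Statistical analysis.** The minimax risk over a class of samples is $\inf_{\hat\mu}\sup\mathbb E\|\hat\mu-\mu\|$. Constants may depend on $s,L,\Delta,\beta$ and, in Theorem 4.2, on $m$ and $\delta$.

THEOREM 4.1. *Consider the samples that satisfy Assumption 1 and whose curves have at most $K$ monotone pieces, where $2\le K\le\infty$ and $K=\infty$ means no restriction. Put*

$$r=\min\big\{Kn^{-s/(2s+1)},\ n^{-s^2/((s+1)(2s+1))}\big\}.$$

*There are $c,C>0$ such that, for $n\ge C$ and $2\le m\le\exp(n^c)$, the minimax risk lies between $r(\log mn)^{-C}$ and $Cr\log mn$. This holds with or without Assumption 2(0). The estimator of Section 3.2 attains the upper bound without knowledge of $K$.*

THEOREM 4.2. *Fix $m\ge2$, and consider the samples that satisfy Assumptions 1 and 2($\beta$).*

(i) *If $1\le s\le2$ and $1/2\le\beta\le1$, the minimax risk is $n^{-s^2/(2s^2+2s+1-\beta)+o(1)}$.*

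(ii) *If $s\ge1$ and $\beta\ge1$, the minimax risk is $n^{-s/(2s+2)+o(1)}$.*

REMARK 4.1. For fixed $m$, some values of the exponent are as follows.

| Class | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|
| boundedly many pieces, arbitrary warping | 1/3 | 2/5 | 4/9 |
| any shape, $\beta\ge1$ | 1/4 | 1/3 | 2/5 |
| any shape, $\beta=1/2$ | 2/9 | 8/25 | not determined |
| any shape, $\beta=0$ or arbitrary warping | 1/6 | 4/15 | 16/45 |

Smoothness of the warping functions beyond two derivatives does not change the exponent. Bounds on their slopes alone do not change it either.

REMARK 4.2. We do not determine the exponent for $0<\beta<1/2$, or for $s>2$ with $0<\beta<1$. In these cases the proofs place it between $s^2/((s+1)(2s+1))$ and $s^2/(2s^2+2s+1-\beta)$. The dependence on $m$ for $\beta>0$ is also left open.

REMARK 4.3. Wang and Gasser allow amplitudes, $f_i=a_i\psi\circ g_i^{-1}$, and divide each curve by its sup-norm. If $\|\psi\|=1$ and $a_i\ge a_0>0$, then $a_i=\|f_i\|$, and $\hat f_i/\|\hat f_i\|$ is within $2\epsilon_n/a_0$ of $f_i/a_i$. The upper bound of Theorem 4.1 therefore extends to their model. Theorem 4.2 is proved for equal amplitudes.

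4.1. *Upper bounds.*

PROOF OF THE UPPER BOUND IN THEOREM 4.1. On the event (4), the map $g_i\circ g_1^{-1}$ aligns $\hat f_i$ with $\hat f_1$ to within $2\epsilon_n$. Hence $\|\hat f_1\circ\hat g_i^{-1}-f_i\|\le4\epsilon_n$ for all $i$. Theorem 2.1 bounds the error by $C\min(K\epsilon_n,\epsilon_n^{s/(s+1)})$. The complementary event contributes at most $2L/n$. $\square$

For Theorem 4.2 we may assume $\beta\le1$, since a class with $\beta>1$ is contained in one with $\beta=1$ and a larger $\Delta$. Thus either $s\le2$ or $\beta=1$. Throughout, $n$ is large.

Put $E=4\lambda a$, so that $E=o(A)$. Call an interval *gentle* for $f$ if $|f'|\le C_0A^{1-1/s}$ on it. The constant $C_0$ is arbitrary but fixed, and in the two lemmas it affects only how large $n$ must be.

LEMMA 4.1. *Let $f\in\mathcal H$, $\|\hat f-f\|\le a$ and $F=f+Z$, where*

$$(9)\qquad |Z_l(J)|\le a/20\qquad\text{for } l=0,1,2\text{ and all }|J|\ge u .$$

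*Write $\Phi(I)=\Phi(F;I)$.*

(i) *We have $\Phi(I)\ge\operatorname{osc}_If-2A$. If $\operatorname{osc}_If\le A/2$, then $\Phi(I)=0$.*

(ii) *If $I$ is cut into $I'$ and $I''$, then $\Phi(I)\le\Phi(I')+\Phi(I'')+2A$. If $I$ is gentle, then also $\Phi(I)\ge\Phi(I')+\Phi(I'')$.*

(iii) *Let $I$ be gentle, let $I_1,\dots,I_k$ be an optimal family in increasing order, and let $1<j<k$. Then $S^\pm(I_j)$ is attained at a window $J$ with $|J|\ge\Delta^2u$ and $\max_{I_j}(\pm f)\mp f_0(J)\le E$.*

PROOF. For every interval $I$, the number $S^\pm(I)$ lies between $\max_I(\pm f)-a$ and $\max_I(\pm f)+2\lambda a$. Hence

$$(10)\qquad |S^+(I)+S^-(I)-\operatorname{osc}_If|\le E .$$

This gives (i). Splitting one interval of a family lowers the sum in (6) by at most $A+3E$, which gives the first part of (ii).

Each interval of an optimal family has oscillation at least $A-E$. Inside a gentle interval it therefore has length at least $cA^{1/s}$, and the family has $o(1/w)$ members. So optimal families for $I'$ and $I''$ may be combined. This completes (ii).

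We prove (iii) for the plus sign. Let $f^{\max}=\max_{I_j}f$. We first find a number $q$ with $qu=o(a)$ such that

$$(11)\qquad |f'(x)|\le q\qquad\text{whenever } x\in I_j\text{ and } f(x)\ge f^{\max}-2E .$$

If $s=1$, take $q=L$. If $\beta=1$, take $q=C_0A^{1-1/s}$. Then $u=w$ and $qu=C_0\Lambda^{-1/s^2}a$.

If $1<s\le2$, take $q=CE^{1-1/s}$ with a large $C$, and suppose that (11) fails. By symmetry assume $f'(x)>q$. Since $f'$ is Hölder of order $s-1$, the function $f$ increases to the right of $x$ until it has risen by $8E$, at a point $x'$. This point lies beyond $I_j$. It lies before the right end of $I_{j+1}$, whose oscillation exceeds $8E$. There are two cases.

- Suppose $\min_{I_{j+1}}f\ge f(x)$. Replace $I_j$ and $I_{j+1}$ by their convex hull. By (10), the sum in (6) increases by at least $A-5E$.
- Otherwise, extend $I_j$ to $x'$ and, if necessary, shorten $I_{j+1}$ to start at $x'$. The first oscillation increases by at least $6E$ and the second is unchanged. The sum increases by at least $2E$.

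Both cases contradict optimality, so (11) holds.

Next choose $I^*\subset I_j$ on which $f$ takes values in $[f^{\max}-6a\log n,\ f^{\max}]$, with the two extreme values at the endpoints. We claim that $d_f(J)\ge2a$ for some $J\subset I^*$. The average $\Omega(x,v)=\int f(x+vy)\omega(y)dy$ satisfies

$$v|\partial_x\Omega|+v|\partial_v\Omega|=d_f([x-v,x+v]).$$

Follow the windows attached to either endpoint of $I^*$ from $v=1/n$ to $v=|I^*|/2$. If the claim failed, the values of $f$ at the endpoints would differ by at most $4a\log n+4L/n<6a\log n$. This proves the claim.

Since $d_f(J)\le C|J|\sup_J|f'|$, (11) shows that this window has length greater than $u$. Its score is at least $f^{\max}+0.9\lambda a$. Therefore $S^+(I_j)$ is attained at a window $J$ rather than by the pilot, and this window satisfies

$$f_0(J)\ge f^{\max}-E,\qquad d_f(J)\ge a/2 .$$

If $|J|<\Delta^2u$, then (11) keeps $f$ above $f^{\max}-2E$ on all of $J$. This gives $d_f(J)\le Cqu=o(a)$, a contradiction. $\square$

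The Gaussian processes used below are indexed by boundedly many endpoints. They are Lipschitz in mean square, with constants polynomial in $n$. By Dudley's bound and Gaussian concentration [Adler and Taylor (2007)], a bound on their standard deviations becomes a uniform bound after multiplication by $C\sqrt{\log n}$, outside an event of probability $n^{-10}$. Such events contribute $o(A)$ to expectations of $\Phi$.

In particular, $Z_l(J)$ and $\nu G_l(J)$ have variance at most $C\nu^2\log n$ for $|J|\ge u$. By (5), both processes satisfy (9) outside such an event. So parts (i) and (ii) of Lemma 4.1 hold for $\phi_f$, with an additional error $o(A)$.

LEMMA 4.2. *Let $f,f^*$ be two curves of a sample satisfying Assumptions 1 and 2($\beta$). Write $f=f^*\circ\gamma$, where $\gamma$ is the relative warping function. Suppose that each pilot is within $a$ of its curve. If $I$ is gentle for $f$, then*

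$$\phi_f(I)-\phi_{f^*}(\gamma I)=o(A),$$

*uniformly over such samples, pilots and intervals.*

PROOF. The derivative $\gamma'$ is $\beta$-Hölder and lies in $[\Delta^{-2},\Delta^2]$. Thus $\gamma I$ is gentle for $f^*$, with a larger constant.

*Step 1: removing the white noise.* In law, $Z=\nu G+R$, where $R$ is independent of $G$ and has spectral density $(2/n-\nu^2p)_+$. This density vanishes for $|\xi|\le c\Lambda/u$. Since $|\hat\kappa_l(\xi)|\le C|\xi|^{-N-1}$, the variance of $R_l(J)$ is at most $C\Lambda^{-2N-1}\le Cn^{-6}$ for $|J|\ge u$. We may therefore replace $Z$ by $\nu G$.

*Step 2: transporting a window.* Rescale $\gamma:J\to\gamma J$ to a map $\varphi$ of $[-1,1]$ onto itself. Then $|\varphi'-1|\le C|J|^\beta$ and $|\varphi(y)-y|\le C|J|^\beta(1-y^2)$. Each $\kappa_l$ is $(1-y^2)^N$ times a polynomial, so

$$(12)\qquad |(\kappa_l\circ\varphi)\varphi'-\kappa_l|\le C|J|^\beta\kappa_0 .$$

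The function inside the absolute value has integral zero. For a window as in Lemma 4.1(iii), subtract the extreme value of $f$ on $I_j$ from $f$ and use (12). This gives

$$(13)\qquad |f^*_l(\gamma J)-f_l(J)|\le CE|J|^\beta,\qquad l=0,1,2 .$$

*Step 3: coupling the noise.* Extend $\gamma$ to $\mathbb R$ with constant slope on each side of $[0,1]$. The map $(y,v)\mapsto(\gamma(y),\gamma'(y)v)$ preserves the measure $dy\,dv/v^2$. Define $G^*$ by (7), using the image of $\mathcal W$ under this map. Then $G^*$ has the law of $G$, and $X=G-G^*\circ\gamma$ is the integral against $\mathcal W$ of

$$\Gamma(x;y,v)=\omega\Big(\frac{x-y}v\Big)1_{\{v\le1\}}-\omega\Big(\frac{\gamma(x)-\gamma(y)}{\gamma'(y)v}\Big)1_{\{\gamma'(y)v\le1\}} .$$

This kernel vanishes unless $v\le C$ and $|x-y|\le Cv$. It satisfies $|\Gamma|\le Cv^\beta$ and $|\partial_x\Gamma|\le Cv^{\beta-1}$. Hence $X$ is an ordinary process, and

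$$\mathbb E|X(x)-X(x')|^2\le C\int_0^Cv^{2\beta}\min\Big(1,\frac{|x-x'|^2}{v^2}\Big)\frac{dv}v\le C|x-x'|^{2\beta}\log\frac e{|x-x'|}.$$

Let $Q_l(J)=G_l(J)-G^*_l(\gamma J)$. By (12), $Q_l(J)-X_l(J)$ is $G^*$ applied to a function supported in $\gamma J$ and bounded by $C|J|^{\beta-1}$. Its variance is at most $C|J|^{2\beta}\log n$. Recall that $\kappa_1$ and $\kappa_2$ have integral zero. Outside a negligible event we obtain

$$(14)\qquad |Q_0(J)-Q_0(J')|+|Q_1(J)|+|Q_2(J)|\le\Lambda^{1/2}|I'|^\beta$$

for all intervals $I'$ and all windows $J,J'\subset I'$ of length at least $u$.

*Step 4: transporting a family.* Take an optimal family for $\Phi(f+\nu G;I)$ and map it, with its windows, by $\gamma$. For $1<j<k$ the image windows still have length at least $u$. By (13), (14) and $\nu\Lambda^{1/2}\le a$, the $j$th term of (6) decreases by at most $C\lambda E|I_j|^\beta$. The first and last terms decrease by at most $2E$ each, by (10). Since $\sum|I_j|^\beta\le w^{\beta-1}$, (5) gives

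$$\Phi(f^*+\nu G^*;\gamma I)\ge\Phi(f+\nu G;I)-o(A).$$

The reverse inequality follows in the same way with $\gamma^{-1}$. Now take expectations. $\square$

PROOF OF THE UPPER BOUNDS IN THEOREM 4.2. Condition on pilots satisfying (4). The intervals in (6) do not overlap and there are at most $1/w$ of them. The Cauchy–Schwarz inequality therefore gives

$$|\Phi(F+\chi;I)-\Phi(F;I)|\le C\lambda(uw)^{-1/2}\|\chi\|_2 .$$

The mean of $T_i(I)$ is within $C\lambda/(nw)=o(A)$ of $\phi_{f_i}(I)$. By Gaussian concentration, with probability at least $1-1/n$, all the $T_i(I)$ in (8) are within

$$C\lambda(\log n)^{1/2}(nuw)^{-1/2}=C\lambda(\log n)^{1/2}w^s=o(A)$$

of their means. On this event the true sample satisfies (8).

Let $(\tilde f_i,\tilde g_i)$ be the selected sample. Then $\|f_i-\tilde f_i\|\le2a$. Moreover $|\phi_{f_i}(I)-\phi_{\tilde f_i}(I)|\le CA$ for every interval $I$. To pass from grid intervals to all intervals, use the monotonicity of $\Phi$ in $I$ and parts (i) and (ii) of Lemma 4.1.

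Put $\gamma_i=g_i\circ g_1^{-1}$, $\tilde\gamma_i=\tilde g_i\circ\tilde g_1^{-1}$ and $\sigma_i=\gamma_i^{-1}\circ\tilde\gamma_i$. Fix $i$ and write $f=f_1$, $\sigma=\sigma_i$. Then $\|f\circ\sigma-f\|\le4a$. Suppose that $I$ is gentle for $\tilde f_1$ and $\sigma I$ is gentle for $f$. By Lemma 4.2, successive members of the list

$$\phi_{f}(I),\quad\phi_{\tilde f_1}(I),\quad\phi_{\tilde f_i}(\tilde\gamma_iI),\quad\phi_{f_i}(\tilde\gamma_iI),\quad\phi_f(\sigma I)$$

differ by $O(A)$. Hence

$$(15)\qquad |\phi_f(I)-\phi_f(\sigma I)|\le C_1A,$$

where $C_1\ge0$ does not depend on $C_0$.

Set $C_2=C_1+8$. We claim that $f$ oscillates by at most $C_2A$ between $x$ and $\sigma(x)$, for every $x$. Suppose not. Let $D_k$ be the interval between $\sigma^k(x)$ and $\sigma^{k+1}(x)$, and put $o_k=\operatorname{osc}_{D_k}f$. Then $|o_{k+1}-o_k|\le8a$ and $o_k\to0$. Let $k_1$ be the first positive index with $o_k\le A/2$. Let $k_0$ be the last earlier index with $o_k\ge C_2A$. For $k_0\le k\le k_1$ we have $A/4\le o_k\le2C_2A$. Also $k_1-k_0\ge b:=\lfloor A/(8a)\rfloor$, and $b\to\infty$.

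Let $W$ be a union of $b$ consecutive intervals $D_k$ in this range. Then $\operatorname{osc}_Wf\le(2C_2+1)A$. If $|W|<A^{1/s}$, (3) gives $|f'|\le CA/|W|$ on $W$. The shortest of the $b$ intervals would then have oscillation at most $CA/b<A/4$, which is impossible. So $|W|\ge A^{1/s}$. Applying (3) to subintervals of length $A^{1/s}$ shows that $D_{k_0}\cup\dots\cup D_{k_1}$ is gentle for both $f$ and $\tilde f_1$, with a suitable $C_0$.

Take $I=D_{k_0}\cup\dots\cup D_{k_1-1}$ and $I_0=I\cap\sigma I$. Lemma 4.1 gives

$$\phi_f(I)\ge\phi_f(I_0)+(C_2-3)A,\qquad \phi_f(\sigma I)\le\phi_f(I_0)+3A .$$

This contradicts (15) and proves the claim.

Finally, every $t\in[0,1]$ has the form $t=m^{-1}\sum\tilde\gamma_i(x)=m^{-1}\sum\gamma_i(\sigma_i(x))$. It also equals $m^{-1}\sum\gamma_i(x')$ for some $x'$ between $\min_i\sigma_i(x)$ and $\max_i\sigma_i(x)$. Therefore

$$|\mu(t)-\tilde\mu(t)|=|f_1(x')-\tilde f_1(x)|\le C_2A+2a .$$

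Since $A\le n^{-\theta+2\delta}$ and $\delta$ is arbitrary, the upper bounds follow. $\square$

4.2. *Lower bounds.* The symbols $w,u,A,b,p,q$ are reassigned in this subsection. We use Le Cam's method. If two priors give a 1-Lipschitz functional of $\mu$ the values $A$ and $0$, and the laws of the data are within total variation distance $1/2$, then the minimax risk is at least $A/8$. Put $M=\lceil s\rceil+1$.

*A train of peaks.* Let $Q$ be unimodal, with height $1$ and support $[-1,1]$. Let $0<\eta<1$. Suppose that $\pi_+$ and $\pi_-$ are distributions on profiles of the form

$$(16)\qquad P=e^{\pm\eta/2}\,Q\circ\tau,\qquad\|P\|_{C^s}\le C.$$

Here $\tau$ is an increasing bijection that fixes $\pm1$ and all points outside $[-2,2]$.

Use the coordinate $x=(t-1/2)/w$, and call $\{|x-8k|\le4\}$ the $k$th cell. Put

$$A=cw^s,\qquad H_k=Ae^{-\eta|k|},\qquad k_0=\lceil2\ell/\eta\rceil,\qquad \psi=\sum_{|k|\le k_0}H_kQ(x-8k),$$

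and suppose that $wk_0\le1/200$.

A curve of *type* $e\in\{0,1\}$ is built as follows. In each cell with $|k-e|\le k_0$ it equals $(H_{k-1}H_k)^{1/2}P(x-8k)$, and elsewhere it vanishes. The profiles are drawn independently from $\pi_+$ or $\pi_-$, with the sign that makes the height equal to $H_{k-e}$.

For small $c$ such a curve lies in $\mathcal H$. It equals $\psi\circ g^{-1}$, where $g$ applies the appropriate $\tau^{-1}$ in each cell and then the map $t\mapsto t+8ew\xi(t)$. Here $\xi$ is a fixed smooth function that vanishes at $0$ and $1$ and equals $1$ on $[1/4,3/4]$. Since $w\to0$ in every application, this last map tends to the identity in every Hölder norm.

Under the first prior, all curves have type $0$. Under the second, $\lfloor m/2\rfloor$ of them have type $1$, and the supports of the peaks of $\mu$ move by between $8/3$ and $4$ in the coordinate $x$. Hence $\max_{|x|\le1}\mu$ equals $A$ under the first prior and $0$ under the second.

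The two end cells carry peaks of height at most $(mn)^{-2}$ and contribute $o(1)$ to the total variation distance. In every other cell, the two types differ only by the exchange of $\pi_+$ and $\pi_-$. It remains to make this exchange undetectable.

PROOF OF THE LOWER BOUND IN THEOREM 4.1. We match moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The additional requirement is that every profile be an exact warping of one shape, with a prescribed height.

Fix a small $\epsilon_0>0$. For an integer $N$, let $z_j=\epsilon_0\cos(\pi j/N)$, $0\le j\le N$. Give the nodes equal weights, halved at $j=0$ and $j=N$. The alternating weighted sum of a polynomial of degree less than $N$ over these nodes is zero. So the normalized weights on the even nodes and on the odd nodes define two distributions with the same moments of order less than $N$.

The nodes are at least $cN^{-2}$ apart. Choose a smooth $B$, supported in $[-2\epsilon_0,2\epsilon_0]$, that equals $-1$ near even nodes and $+1$ near odd nodes, with $\|B\|_{C^M}\le CN^{2M}$. Take $\alpha\asymp N^{-2M}$ with $\alpha\|B\|_{C^M}\le\epsilon_0$.

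Let $u$ be smooth and even, with $u'>0$ on $(0,\infty)$, $u(y)=y^2$ for $|y|\le1$ and $u(y)=|y|^s$ for $|y|\ge2$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put $h=n^{-1/(2s+1)}$ and $\rho=h/w$, and assume that $\rho$ is at most a small constant $\rho_0$. Define

$$u_z(y)=u(y)+\chi(y)(z^2-2zy)+\alpha B(y),\qquad U_z(x)=\rho^su_z(x/\rho),\qquad U(x)=\rho^su(x/\rho),$$

$$Q=(1-U)_+^M,\qquad P_z=(1-\alpha^2\rho^{2s})^{-M/2}(1-U_z)_+^M .$$

Let $\pi_+$ and $\pi_-$ be the laws of $P_z$ for even and for odd nodes $z$.

We verify (16). The bounds $|U_z^{(k)}(x)|\le C(\rho+|x|)^{s-k}$, $k\le M$, give $\|P_z\|_{C^s}\le C$. For a node $z$,

$$u_z'(y+z)=u'(y)(1+O(\epsilon_0))\qquad\text{for all }y\ne0 .$$

For $|y|\le1/4$ this holds because $u_z'(y+z)=2y+\alpha B'(y+z)$ and $B'(z)=0$. For $|y|\ge1/4$ it holds because $|u'|\ge c$ and $|u''|\le C|u'|$ near $y$.

Thus $U_z$ has its unique minimum $\mp\alpha\rho^s$ at $\rho z$. The height of $P_z$ is $e^{\pm\eta/2}$, where

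$$\eta=M\log\frac{1+\alpha\rho^s}{1-\alpha\rho^s}\asymp N^{-2M}\rho^s .$$

Define the increasing map $\tau$ on $[-1,1]$ by $U\circ\tau=(U_z-\min U_z)/(1-\min U_z)$, and as the identity elsewhere. Then $P_z=e^{\pm\eta/2}Q\circ\tau$.

Integrating the estimate for $u_z'$ gives $U(\tau(x+\rho z))=U(x)(1+O(\epsilon_0))$. The ratio $yu'/u$ is bounded below by a positive constant and $yu''/u'$ is bounded. It follows that $\tau(x+\rho z)=x(1+O(\epsilon_0))$, and then that $\tau'=1+O(\epsilon_0)$. So Assumption 2(0) holds when $\epsilon_0$ is small.

Now consider the data of one curve in one cell. Their mean vector depends on $z$ only at the $O(nh)$ design points with $|x-8k|\le\rho$. There it is a polynomial in $z$ of degree at most $2M$. Its deviation $\vartheta$ from the value at $z=0$ satisfies

$$\|\vartheta\|_2^2\le CA^2\rho^{2s}nh\le1/4,$$

provided that the constant in $A=cw^s$ is small. The moments of $\vartheta$ under $\pi_+$ and $\pi_-$ agree up to order $q=\lfloor(N-1)/(2M)\rfloor$. Let $p_\pm$ be the two mixture densities relative to the normal law with $z=0$. The Hermite expansion gives, in $L^2$ of that law,

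$$\|p_+-p_-\|_{L^2}^2=\sum_{k>q}\frac{\|\mathbb E_+\vartheta^{\otimes k}-\mathbb E_-\vartheta^{\otimes k}\|_2^2}{k!}\le2\cdot4^{-q}.$$

The total variation distance is therefore at most $2^{-q}$. There are at most $mn$ pairs of a curve and a cell. Taking $N=\lceil C\ell\rceil$ makes the sum of these distances at most $1/4$.

We have $k_0\asymp\ell^{2M+1}(w/h)^s$, and each curve has $4k_0+2$ monotone pieces. If $K\ge C\ell^{2M+1}$, choose

$$w^s=c\min\Big\{Kh^s\ell^{-2M-1},\ \big(h^s\ell^{-2M-1}\big)^{s/(s+1)}\Big\}.$$

Then $4k_0+2\le K$ and $wk_0\le1/200$. Also $\rho\le\rho_0$, since $\ell\le2n^c$ with a small $c$. The risk is at least $A/8$, as required.

If $K<C\ell^{2M+1}$, use a single cell with $w=h/\rho_0$. Let each curve be $AP$, with $P$ drawn from $\pi_+$ under one prior and from $\pi_-$ under the other. The heights of $\mu$ differ by at least $A\eta\asymp h^s\ell^{-2M}$, which suffices. $\square$

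PROOF OF THE LOWER BOUNDS IN THEOREM 4.2. First let $\beta\ge1$. Take a fixed smooth $Q$ and a smooth $\chi$ supported in $[1/3,2/3]$ with $\chi(1/2)=1$. Replace the train by

$$\psi(t)=cw^s\chi(t)\sum_{k\in\mathbb Z}Q(x-8k).$$

The two types are $\psi$ and $\psi(\cdot-8w)$, and they differ by $O(w^{s+1})$. As before, $\mu(1/2)$ is $cw^s$ under one hypothesis and $0$ under the other. The choice $w=c'n^{-1/(2s+2)}$ makes the hypotheses indistinguishable, which proves the bound in (ii).

Now let $0<\beta<1$ and $s\ge1$. We give the peak a logarithmic top. Dilating such a top has the same effect as raising it, except at a narrow tip. For small $b>0$, put $d=b^{1/(s+1)}$ and $\rho=b^{1/s}$. Define an odd smooth function $V$, positive on $(0,1)$ and zero outside $(-2,2)$, by

$$V(x)=\begin{cases}V_0(x)/b,&0\le x\le\frac12-d,\\ d^{1-s}p\big((x-\frac12)/d\big),&|x-\frac12|\le d,\\ V_1(x),&x\ge\frac12+d.\end{cases}$$

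The smooth functions $V_0,p,V_1$ do not depend on $b$ and are chosen as follows.

- $V_0(x)=x$ on $[0,\frac18]$, and $V_0(x)=(\frac12-x)^2$ near $\frac12$.
- $p>0$, with $p(y)=y^2$ for $y\le-1$ and $p(y)=y^{1-s}$ for $y\ge1$.
- $V_1(x)=(x-\frac12)^{1-s}$ near $\frac12$, and $V_1(x)=(1-x)/M$ near $1$.

The pieces fit together, and $|V'|+|V''|\le C/b$.

Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=0$ on $[0,1/2]$ and $\zeta=1$ on $[1,\infty)$. On $(-1,1)$ set

$$U(x)=\int_0^{|x|}\frac{\zeta(y/\rho)}{V(y)}\,dy,\qquad Q=e^{-U},$$

and let $Q=0$ elsewhere. For $1\le k\le M$, the derivative $U^{(k)}$ is $O((\rho+|x|)^{s-k})$ near $0$ and $O((d+|x-\frac12|)^{s-k})$ near $\frac12$. Near $1$, $Q$ is a bounded multiple of $(1-x)_+^M$. Hence $\|Q\|_{C^s}\le C$, uniformly in $b$.

Let $\tau_t$ be the flow of the vector field $V$. Put $\eta=C_3w\ell$, with $C_3$ so large that $wk_0\le1/200$. Put $b=\eta/(c_3w^\beta)$ with a small $c_3$. Since $\beta<1$, we have $b\to0$ for the value of $w$ chosen below. For $|t|\le\eta$,

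$$|\tau_t'-1|+|\tau_t''|\le C\eta/b=Cc_3w^\beta .$$

After rescaling the cells by $w$, the derivatives of the warping functions therefore have $\beta$-Hölder seminorm at most $Cc_3+o(1)$. So Assumption 2($\beta$) holds.

Let $\pi_\pm$ be the point masses at $P_\pm=e^{\pm\eta/2}Q\circ\tau_{\pm\eta/2}$. On $(-1,1)$ we have $\partial_tU(\tau_tx)=\zeta(|\tau_tx|/\rho)$. Thus $P_\pm=Q$ for $|x|\ge2\rho$, and $|P_\pm-Q|\le\eta$ everywhere. For $|x|\le1/16$ the flow is linear, so $\|P_\pm\|_{C^s}\le C$. This verifies (16).

Apart from the end cells, the squared distance between the mean vectors under the two hypotheses is at most

$$C\eta^2(n\rho w+1)\sum_kH_k^2\le Cw^{2s}\eta\,(n\rho w+1).$$

Choose $w=c\,(n\ell^{1+1/s})^{-s/(2s^2+2s+1-\beta)}$. Then $n\rho w\to\infty$, and the right-hand side is at most

$$Cn\,\ell^{1+1/s}w^{2s+2+(1-\beta)/s}\le1/4 .$$

The total variation distance is thus at most $1/2$, and the risk is at least

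$$A/8=n^{-s^2/(2s^2+2s+1-\beta)+o(1)}.\qquad\square$$

REMARK 4.4. The loss of accuracy is not confined to a few time points. When the number of pieces is unrestricted, the trains above have length of order one, and the two structural averages have disjoint supports. Under the first prior, the integral of $\mu$ over the support of $\psi$ is at least $cA/\ell$. Under the second it is zero. So Theorem 4.1 with $K=\infty$ and Theorem 4.2 hold with the same exponents for every $L^p$ loss, $1\le p\le\infty$.
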